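\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\M}{\mathbb M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\nE}{\overline{\mathcal E}}
\newcommand{\eps}{\varepsilon}

\title{Exact and efficient asymmetry tests for bifurcating\\
autoregressive processes with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

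\begin{abstract}
We test whether even and odd cells behave alike in a bifurcating autoregressive
process (BAR) observed on a two-type Galton--Watson tree. We construct randomized
statistics whose null law is exactly $\chi^2(2)$ at every generation, as soon as
sisters are exchangeable. No moment or stability condition is needed for this.
One of them keeps the asymptotic properties of Wald's statistic without
exchangeability. Another adapts to the unknown noise density and is optimal against
both local and fixed alternatives. We conclude with a comparison with Wald's test.
\end{abstract}

\section{Introduction}

A bifurcating autoregressive process (BAR) describes how a characteristic, such as
a growth rate, passes from a cell to her two daughters. The model goes back to
Cowan and Staudte \cite{CS}, and its asymmetric form to Guyon \cite{Guy}. Number the
ancestor $1$, and call $2k$ and $2k+1$ the \emph{even} and \emph{odd} daughters of
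cell $k$. The characteristics obey
\begin{equation}\label{bar}
X_{2k}=a+bX_k+\eps_{2k},\qquad X_{2k+1}=c+dX_k+\eps_{2k+1},\qquad k\ge1 .
\end{equation}
The problem is to test $H_0^c:(a,b)=(c,d)$ against $H_1^c:(a,b)\ne(c,d)$ from a
single, incompletely observed lineage.

Wald tests were obtained in \cite{Guy} for complete trees and in \cite{DM} for
Galton--Watson (GW) trees. Building on \cite{BSG,SGM11}, de Saporta, G\'egout-Petit
and Marsalle \cite{SGM12} allowed a two-type GW genealogy. Their Theorem~4.2 concerns
a stable process with eight moments. It states that, on non-extinction, Wald's
statistic converges in law to $\chi^2(2)$ under $H_0^c$ and tends a.s.\ to infinity
under $H_1^c$. Later work covers several trees \cite{SGM14} and nonlinear
autoregressions \cite{BO}, and local asymptotic normality of BAR processes is studied
in \cite{HBY}. All these calibrations are asymptotic, whereas the lineages analysed in
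\cite{SGM12} have eight or nine generations. We know of no exact test for this problem,
and of no efficient one when the noise law is unknown.

We strengthen both conclusions of \cite[Theorem 4.2]{SGM12}, using new statistics
$|Y_n|^2$.
\begin{itemize}
\item The null law is \emph{equal} to $\chi^2(2)$ for every $n$ under a nonparametric
symmetry hypothesis (Theorem~\ref{exact}). This covers every $(a,b)\in\R^2$, every
exchangeable noise and every reproduction law. Without a symmetry assumption, no
useful test controls its level at finite $n$ (Proposition~\ref{imposs}).
\item The \emph{linear} version also satisfies both conclusions of
\cite[Theorem 4.2]{SGM12} for non-exchangeable noise, with any moment of order
greater than two (Theorem~\ref{lin}).
\item The \emph{adaptive} version has the best local power among tests of the
symmetry hypothesis (Theorem~\ref{local}). When a daughter observed without her
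sister is as likely to be even as odd, it attains the parametric bound for known
noise density.
\item Under $H_1^c$, the same statistic divided by the number of cells converges
a.s.\ to an explicit constant, which no valid test can improve
(Theorem~\ref{fixed}).
\end{itemize}
When lone daughters are unevenly split between the two types, Wald's test can have
greater local power than ours. This cannot be avoided by a test of the nonparametric
hypothesis, and Section~\ref{s:app} bounds the loss. We do not treat the other two
tests of \cite{SGM12}.

Several ingredients are classical. These are randomization tests \cite{Hoe}, their
studentization \cite{CR}, exact normality through auxiliary randomness \cite{BD},
Rosenblatt's transform \cite{Ros} and the inverse normal combination of stages
\cite{LW}. We also use adaptive scores \cite{Bic,Kre}, estimated as in \cite{Cox}, and
the bound of Bahadur and Raghavachari \cite{Bah,Rag}. For independent samples on a
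finite alphabet, the efficiency of an exact permutation test in both regimes is
discussed in \cite{Ram}. The obstacle here is that exchanging sisters together with
their descendants does not preserve the law of a two-type genealogy. We therefore
relabel one generation at a time, given the pattern counts of all generations, and
turn each generation into an exactly Gaussian vector.

Section~\ref{s:not} fixes the notation. Section~\ref{s:exact} constructs the tests and
proves their exactness. Section~\ref{s:bar} studies them in the BAR model, and
Section~\ref{s:app} compares them with Wald's test.

\section{Notation}\label{s:not}

Let $\G_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$ and $\T_n=\G_0\cup\dots\cup\G_n$. The
\emph{type} $i(k)\in\{0,1\}$ of a cell is its parity. We write $\delta_k=1$ if $k$ is
observed and $\delta_k=0$ otherwise, and a star restricts a set to its observed
cells. Put $N_\ell=|\G_\ell^*|$, and let $\nE$ be the event that $N_\ell>0$ for all
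$\ell$. Set
\[
x_k=(1,X_k)^t,\qquad D_k=X_{2k}-X_{2k+1},\qquad \eta=(a-c,b-d)^t .
\]

The \emph{pattern} of $k$ is $(\delta_{2k},\delta_{2k+1})$. Let $\A_\ell$ be the set of
cells of $\G_\ell^*$ with two observed daughters. Let $\B^i_\ell$ be the set of those of
type $i$ with exactly one, called a \emph{lone} daughter. Put
$\B_\ell=\B^0_\ell\cup\B^1_\ell$ and $\M_\ell=\A_\ell\cup\B_\ell$. We split the data of
a mother $k\in\M_\ell$ into two parts.
\begin{itemize}
\item Her \emph{record} $R_k$ consists of $i(k)$, $X_k$ and the values of her observed
daughters in decreasing order.
\item Her \emph{label} $s_k^*\in\{-1,1\}$ is $\delta_{2k}-\delta_{2k+1}$ if
$k\in\B_\ell$. It is the sign of $D_k$ if $k\in\A_\ell$, a tie being broken by a fair coin.
\end{itemize}

Let $\cO=\sigma(\delta_k,k\ge1)$, $\cF_\ell=\sigma(X_k,k\in\T_\ell)$ and
$\cD_\ell=\sigma(\delta_k,\delta_kX_k,k\in\T_\ell)$. Let $\cC\subset\cO$ be generated by
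the numbers of observed cells of each generation, type and pattern. Note that
$\nE\in\cC$. Finally, $\Phi$ is the standard normal distribution function,
$\bar\Phi=1-\Phi$, and $C$ denotes a constant that may change from line to line.

\section{Exact tests of symmetry}\label{s:exact}

\subsection{Model and assumptions}

The ancestor is observed, and the descendants of a missing cell are missing.
Observed cells choose their patterns independently, with law $p^{(i)}$ for a cell of
type $i$. In this section $p^{(0)}$ and $p^{(1)}$ are arbitrary and \eqref{bar} is not
assumed. The null hypothesis is the following.
\begin{description}
\item[(AS)] $X_1$ is independent of $\cO$. For each $\ell$, consider the conditional
law given $\cO\vee\cD_\ell$ of the values of the observed daughters of $\G^*_\ell$,
listed by mother. This law depends only on $\cD_\ell$ and on the numbers
$\delta_{2k}+\delta_{2k+1}$, $k\in\G_\ell^*$. It is unchanged when two observed
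sisters are exchanged.
\end{description}
For the model \eqref{bar}, (AS) follows from $H_0^c$ and the next two conditions.
\begin{description}
\item[(AI)] $\cO$ is independent of $(X_k)$ and $(\eps_k)$.
\item[(AE)] Given $\cF_\ell$, the law of $(\eps_j)_{j\in\G_{\ell+1}}$ is unchanged
when two sisters are exchanged.
\end{description}
Indeed, by (AE) a lone daughter has the same law whichever her type. Hypothesis (AS)
also allows nonlinear and non-Markov dynamics, and dependence between families.
As in \cite{DM}, it allows lone daughters to follow a law of their own.

Let $\Omega_\ell$ be the set of $s\in\{-1,1\}^{\M_\ell}$ having the same sum as $s^*$
on $\B^0_\ell$ and on $\B^1_\ell$. Let $Q_\ell$ be the uniform law on $\Omega_\ell$.
Let $\cH_\ell$ be generated by $\cC$, $\cD_\ell$, the family $(R_k)_{k\in\M_\ell}$
and the auxiliary random variables used for earlier generations.

\begin{lemma}\label{unif}
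Under \emph{(AS)}, the law of $(s^*_k)_{k\in\M_\ell}$ given $\cH_\ell$ is $Q_\ell$.
\end{lemma}

\begin{proof}
Let $\cO'$ be generated by $(\delta_k)_{k\in\T_\ell}$ and the numbers of observed
daughters of the cells of $\G_\ell$. By (AS) and induction, the law given $\cO$ of
$\cD_\ell$ and of the records is $\cO'$-measurable. These variables are therefore
independent of $\cO$ given $\cO'\vee\cC$. So the labels on $\B_\ell$ have the same law
given $\cH_\ell$ as given $\cO'\vee\cC$.

Given $\cO'$, these labels are independent, and identically distributed on each
$\B^i_\ell$. The law of the later counts depends on them only through their two sums.
Given $\cO'\vee\cC$ they are thus uniform subject to these sums. Finally, given
$\cO\vee\cH_\ell$, the labels on $\A_\ell$ are independent fair signs, by the
invariance in (AS).
\end{proof}

\subsection{Asymmetry tests}

A test is specified by two choices at each generation, both computed from
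$\cD_\ell$, the records and $\Omega_\ell$. The first is a family of weights
$w_k\in\R^2$, $k\in\M_\ell$. The second is a function $\Lambda_\ell\ge0$ on
$\Omega_\ell$ with $Q_\ell$-mean at most $1$.

Let $\bar s_k$ be the $Q_\ell$-mean of $s_k$. It is $0$ on $\A_\ell$ and equals a
constant $\bar s^{\,i}$ on $\B_\ell^i$. Put
\[
T_\ell(s)=\sum_{k\in\M_\ell}(s_k-\bar s_k)w_k,\qquad
t_\ell=(t^1_\ell,t^2_\ell)^t=V_\ell^{-1/2}T_\ell ,
\]
with $t_\ell=0$ if $V_\ell$ is singular. Here $V_\ell$ is the covariance of $T_\ell$
under $Q_\ell$:
\begin{equation}\label{V}
V_\ell=\sum_{k\in\A_\ell}w_kw_k^t+\sum_{i:\,|\B^i_\ell|\ge2}
\big(1-(\bar s^{\,i})^2\big)\frac{|\B^i_\ell|}{|\B^i_\ell|-1}
\sum_{k\in\B^i_\ell}(w_k-\bar w^i)(w_k-\bar w^i)^t,
\end{equation}
where $\bar w^i$ is the average of the $w_k$ on $\B^i_\ell$.

The \emph{randomized rank} of a variable $Z$ with distribution function $F$ is
$F(Z-)+U(F(Z)-F(Z-))$, where $U$ is an independent uniform variable. It is uniform on
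$(0,1)$. Below, ranks are computed under $Q_\ell$ and evaluated at $s^*$, and all
auxiliary variables are drawn independently. We define $\xi_\ell\in\R^2$ by one of two
steps.
\begin{description}
\item[Alarm step.] It is used if $\ell\ge1$ and $\Lambda_{\ell-1}(s^*)>\ell^2$. Let
$\Phi(\xi^1_\ell)$ be the randomized rank of $\Lambda_\ell$, and let $\xi_\ell^2$ be an
auxiliary standard normal variable.
\item[Regular step.] It is used otherwise. Put
\[
\Delta_\ell=\sup_{y\in\R^2}\big|Q_\ell(t_\ell^1\le y_1,t_\ell^2\le y_2)
-\Phi(y_1)\Phi(y_2)\big|\in(0,1],\qquad m_\ell=\lfloor\Delta_\ell^{-1/2}\rfloor .
\]
Let $u_1$ be the randomized rank of $t^1_\ell$, and $i_1=\lceil m_\ell u_1\rceil$. Let
$u_2$ be the randomized rank of $t_\ell^2$ in its conditional law given $i_1$, and
$i_2=\lceil m_\ell u_2\rceil$. With two new uniform variables $U_1,U_2$, set
$\xi^j_\ell=\Phi^{-1}\big((i_j-U_j)/m_\ell\big)$.
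\end{description}
The test statistic is $|Y_n|^2$, where
\[
Y_n=|\T^*_{n-1}|^{-1/2}\sum_{\ell=0}^{n-1}N_\ell^{1/2}\xi_\ell .
\]
It uses the data up to generation $n$ only.

\begin{theorem}\label{exact}
Under \emph{(AS)}, the $\xi_\ell$ are independent standard normal vectors, independent
of $\cC$. Hence, for every $n\ge1$, $|Y_n|^2$ has exactly the law $\chi^2(2)$. This
holds unconditionally and also given any event of $\cC$ with positive probability,
such as $\{N_n>0\}$ or $\nE$.
\end{theorem}

\begin{proof}
The choice of step is $\cH_\ell$-measurable. Condition on $\cH_\ell$, so that $s^*$ has
law $Q_\ell$ by Lemma~\ref{unif}. In the alarm step, $\xi_\ell$ is clearly standard
normal. In the regular step, $i_1$ is uniform on $\{1,\dots,m_\ell\}$, and so is $i_2$
given $i_1$. The two variables $(i_j-U_j)/m_\ell$ are then independent and uniform on
$(0,1)$. So $\xi_\ell$ is standard normal and independent of $\cH_\ell$, which contains
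$\cC$ and $\xi_0,\dots,\xi_{\ell-1}$. The coefficients of $Y_n$ are $\cC$-measurable and
their squares sum to $1$.
\end{proof}

Given $\cC$, the whole sequence $|\T^*_{n-1}|^{1/2}Y_n$ is thus distributed as a planar
Brownian motion read at the times $|\T_{n-1}^*|$. This also gives exact sequential
tests. The next lemma shows that the regular step alters $t_\ell(s^*)$ very little. It
makes no assumption on the law of the data.

\begin{lemma}\label{close}
In a regular step, for $j=1,2$,
\[
|\Phi(\xi^j_\ell)-\Phi(t^j_\ell(s^*))|\le\frac5{m_\ell},\qquad
(\xi_\ell^j)^2\le C+2\,t^j_\ell(s^*)^2+2\big|\log\big(U_j(1-U_j)\big)\big| .
\]
Moreover $m_\ell\to\infty$ along any sequence for which $V_\ell/N_\ell$ has a positive
definite limit and $\max_k|w_k|^2/N_\ell\to0$.
\end{lemma}

\begin{proof}
Drop the index $\ell$. We have $|u_1-\Phi(t^1)|\le\Delta$. Hence $\{i_1=i\}$ lies
between the two events
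\[
\{(i-1)/m\pm\Delta<\Phi(t^1)\le i/m\mp\Delta\}.
\]
It follows that the probability of $\{i_1=i,\ t^2\le y\}$ is within $4\Delta$ of
$\Phi(y)/m$. Therefore $|u_2-\Phi(t^2)|\le4m\Delta\le4/m$. As
$|\Phi(\xi^j)-u_j|\le1/m$, the first inequality follows.

Since $\bar\Phi(\xi^j)\ge U_j/m$, it gives $\bar\Phi(t^j)\le6\bar\Phi(\xi^j)/U_j$. Now
$\bar\Phi(y)\ge C^{-1}e^{-y^2}$ for all $y$, and $\bar\Phi(y)\le e^{-y^2/2}$ for $y\ge0$.
This proves the second inequality when $\xi^j\ge0$. The other case is symmetric, with
$1-U_j$ in place of $U_j$.

Under $Q$, a linear form in $T/\sqrt N$ is a sum of three independent terms. One is a
weighted sum of fair signs, and two are centred sums of samples drawn without
replacement. Along a subsequence their variances converge. A term with positive
limiting variance is asymptotically normal, because its summands are uniformly
negligible. This is Lindeberg's theorem for the first term and H\'ajek's theorem
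\cite{Haj} for the other two. A term with vanishing variance is negligible. So $t$ is
asymptotically standard normal, and $\Delta\to0$ by P\'olya's theorem.
\end{proof}

\section{Asymmetry in the BAR parameters}\label{s:bar}

\subsection{Model and assumptions}

We return to \eqref{bar}. Let $p_{ij}$ be the probability that an observed cell of type
$i$ has an observed daughter of type $j$. Throughout this section we assume (AI) and
the following.
\begin{description}
\item[(AO)] The matrix $(p_{ij})$ has positive entries and dominant eigenvalue $\pi>1$.
\item[(AN)] $\beta=\max(|b|,|d|)<1$. Given $\cF_\ell$, the pairs
$(\eps_{2k},\eps_{2k+1})$, $k\in\G_\ell$, are independent and centred, with constant
variances $\sigma^2>0$ and constant covariance $\rho<\sigma^2$. For some $q\in(1,2]$,
$\sup_\ell\sup_{j\in\G_{\ell+1}}\E[|\eps_j|^{2q}\,|\,\cF_\ell]<\infty$ a.s.
\end{description}
These are the assumptions of \cite{SGM12} with fewer moments. The non-degeneracy
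condition $\rho<\sigma^2$ is that of \cite{SGM11}. Unless stated otherwise, limits and
expectations refer to $\Pp_{\nE}=\Pp(\cdot\,|\,\nE)$.

Let $(z^0,z^1)$ be the left eigenvector for $\pi$ with sum $1$. Almost surely,
$N_\ell/\pi^\ell$ has a positive finite limit and the proportion of type $i$ in
$\G_\ell^*$ tends to $z^i$; see \cite[Eq.~(2.7)]{SGM11}. In particular
$\pi^{-n}|\T^*_{n-1}|\to W\in(0,\infty)$. By Chebyshev's inequality and the
Borel--Cantelli lemma, the proportion of cells with type $i$ and pattern $(j_0,j_1)$
tends a.s.\ to $z^ip^{(i)}(j_0,j_1)$. Put
\begin{gather*}
r_i=p^{(i)}(1,0)+p^{(i)}(0,1),\qquad \lambda_i=p^{(i)}(1,0)/r_i,\qquad
\tau^2=2(\sigma^2-\rho),\\
\bar p=\sum_iz^ip^{(i)}(1,1),\qquad \kappa=\sum_iz^ir_i\lambda_i(1-\lambda_i),
\end{gather*}
with $\lambda_i=1/2$ if $r_i=0$. Note that $\bar p>0$, since $\pi>1$. We call the
genealogy \emph{balanced} if $\lambda_0=\lambda_1=1/2$. Complete trees are balanced.

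In proving limit theorems we may assume that $|X_1|$ and the supremum in (AN) are
bounded by a constant. To see this, truncate $X_1$ at a level $C_0$. From the first
generation where a conditional moment exceeds $C_0$, use independent Gaussian pairs
with the same covariance. The process is unchanged on an event whose probability
tends to $1$ as $C_0\to\infty$. After this reduction, Minkowski's inequality gives
$\sup_k\E[|X_k|^{2q}\,|\,\cO]\le C$. By Markov's inequality and the Borel--Cantelli
lemma, there is then $\gamma>0$ such that
\begin{equation}\label{max}
\max_{k\in\G^*_\ell}|x_k|(1+|\eps_{2k}|+|\eps_{2k+1}|)=O(N_\ell^{1/2-\gamma})
\quad\text{a.s.}
\end{equation}
Put $\cG_\ell=\cO\vee\cF_\ell$. Let $Z_k$, $k\in\G_\ell$, be independent and centred
given $\cG_\ell$, with $\E[|Z_k|^q|\cO]\le C$. For $\cO$-measurable $\alpha_k$, the
inequality of von Bahr and Esseen \cite{BE} gives
\begin{equation}\label{vbe}
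\E\Big[\Big|\sum_k\alpha_kZ_k\Big|^q\,\Big|\,\cO\Big]\le2C\sum_k|\alpha_k|^q .
\end{equation}
In particular, sums of such variables over $\cO$-measurable subsets of $\G^*_\ell$ are
a.s.\ $o(N_\ell)$.

\begin{lemma}\label{lln}
Under $H_0^c$, let $\mu=a/(1-b)$, $v=\sigma^2/(1-b^2)$ and
$L=\left(\begin{smallmatrix}1&\mu\\ \mu&\mu^2+v\end{smallmatrix}\right)$. For any
$\cO$-measurable sets $\mathbb S_\ell\subset\G^*_\ell$, one has
$\sum_{k\in\mathbb S_\ell}(x_kx_k^t-L)=o(N_\ell)$ a.s.
\end{lemma}

\begin{proof}
Let $y_k$ be either $X_k-\mu$ or $(X_k-\mu)^2-v$. Then $y_k=b'y_{[k/2]}+Z_k$, where
$(b',Z_k)$ is respectively
\[
(b,\eps_k)\qquad\text{or}\qquad
\big(b^2,\ 2b(X_{[k/2]}-\mu)\eps_k+\eps_k^2-\sigma^2\big).
\]
Iterating $r=\lfloor\sqrt\ell\rfloor$ times gives
\[
\sum_{k\in\mathbb S_\ell}y_k=b'^{\,r}\sum_{k\in\mathbb S_\ell}y_{[k/2^r]}
+\sum_{u<r}b'^{\,u}\sum_{k\in\mathbb S_\ell}Z_{[k/2^u]} .
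\]
Each inner sum involves at most $N_\ell$ pairs of sisters, each at most $2^r$ times. By
\eqref{vbe}, the $L^q$ norm of the left side given $\cO$ is at most
$C(|b|^rN_\ell+r2^rN_\ell^{1/q})$. After division by $N_\ell$, the $q$-th power of this
bound is summable in $\ell$. The Borel--Cantelli lemma concludes.
\end{proof}

Our two tests use weights of the same form. Regress the observed values of
generation $\ell+1$ on those of their mothers by least squares, with one intercept and
one slope for both types. Take zero coefficients if the design is singular. The
residuals are functions of the records. Denote them by $e_k^+\ge e_k^-$ for
$k\in\A_\ell$, and by $e_k'$ for $k\in\B_\ell$. Given functions $\hat A$ and $\hat B$, set
\begin{equation}\label{w}
w_k=x_k\hat A(e^+_k,e^-_k)\ \text{ on }\A_\ell,\qquad
w_k=\tfrac12x_k\hat B(e'_k)\ \text{ on }\B_\ell .
\end{equation}
Write $\eps'_k$ for the noise of a lone daughter of $k$. For an antisymmetric $A$ and a
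function $B$, put
\[
S_\ell(A,B)=\sum_{k\in\A_\ell}x_kA(\eps_{2k},\eps_{2k+1})
+\frac12\sum_{k\in\B_\ell}(s_k^*-\bar s_k)x_kB(\eps'_k).
\]

\begin{lemma}\label{sum}
Let $J>0$. Suppose that $\xi_\ell-(N_\ell JL)^{-1/2}S_\ell$ tends to $0$ in probability.
Suppose also that its norm is at most $\tilde CZ_\ell$, where $\tilde C$ is a finite
random variable and $\sup_\ell\E Z_\ell<\infty$. Then
\begin{equation}\label{expY}
Y_n=(|\T_{n-1}^*|JL)^{-1/2}\sum_{\ell<n}S_\ell+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
The coefficient of $\xi_\ell$ in $Y_n$ is at most $\tilde C'\pi^{(\ell-n)/2}$, with
$\tilde C'$ a.s.\ finite. For fixed $r$, the last $r$ generations contribute $o_P(1)$ to
the difference. On $\{\tilde C\tilde C'\le C_0\}$, the other generations contribute at
most $CC_0\pi^{-r/2}$ in mean. Let $r$, and then $C_0$, tend to infinity.
\end{proof}

\subsection{The linear test}

Let $\hat\tau^2$ be the average of $D_k^2$ on $\A_\ell$, and $\hat\sigma^2$ the average
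squared residual. With the convention $0/0=0$, the \emph{linear test} uses
\[
\hat A(u,v)=\frac{u-v}{\hat\tau^2},\qquad \hat B(u)=\frac u{\hat\sigma^2},\qquad
\Lambda_\ell(s)=\frac{\big|\sum_{k\in\A_\ell}s_k|D_k|x_k\big|^2}
{\sum_{k\in\A_\ell}D_k^2|x_k|^2}.
\]
It is exact under (AS). The next theorem does not assume (AE).

\begin{theorem}\label{lin}
For the linear test, $|Y_n|^2$ converges in law to $\chi^2(2)$ under $H_0^c$, and tends
a.s.\ to infinity under $H_1^c$.
\end{theorem}

\begin{proof}
Assume $H_0^c$. Classify the cells of $\G_\ell^*$ by type and pattern, and put
\[
M_\ell=N_\ell^{-1/2}\sum_{\text{classes}}\ \sum_{j=0}^1
\Big|\sum_{k\in\text{class}}x_k\eps_{2k+j}\Big| .
\]
Then $\E[M_\ell^2|\cO]\le C$, so $M_\ell=o(\ell)$ a.s. By Lemma~\ref{lln}, the fitted
coefficients are within $O(M_\ell N_\ell^{-1/2})$ of $(a,b)$. With \eqref{max}, this gives
\begin{equation}\label{res}
\max|\text{residual}-\text{noise}|=O(\ell N_\ell^{-\gamma})\quad\text{a.s.}
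\end{equation}
Lemma~\ref{lln} and \eqref{V}, \eqref{max}, \eqref{vbe}, \eqref{res} now give, a.s.,
\[
\hat\tau^2\to\tau^2,\quad\hat\sigma^2\to\sigma^2,\quad
\frac{\max_k|w_k|^2}{N_\ell}\to0,\quad
\frac{V_\ell}{N_\ell}\to J_0L,\qquad\text{where }J_0=\frac{\bar p}{\tau^2}+\frac\kappa{\sigma^2}.
\]
The numbers $s_k^*-\bar s_k$ sum to $0$ on $\B^i_\ell$. Lemma~\ref{lln}, applied to each
class, thus yields
\begin{equation}\label{orth}
\sum_{k\in\B_\ell^i}(s^*_k-\bar s_k)x_kx_k^t=o(N_\ell)\quad\text{a.s.}
\end{equation}
Let $S_\ell=S_\ell(A,B)$ with $A(u,v)=(u-v)/\tau^2$ and $B(u)=u/\sigma^2$. By
\eqref{orth}, the error in the fitted coefficients changes $T_\ell(s^*)$ by
$o(N_\ell^{1/2}M_\ell)$. Hence
\[
t_\ell(s^*)=(N_\ell J_0L)^{-1/2}S_\ell+o(M_\ell)=O(M_\ell)\quad\text{a.s.}
\]
Also $\Lambda_\ell(s^*)=O(M_\ell^2)=o(\ell^2)$, so there are finitely many alarms.
Lemma~\ref{close} supplies both hypotheses of Lemma~\ref{sum}, and \eqref{expY} holds with
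$J_0$.

Given $\cO$, the sum $\sum_{\ell<n}S_\ell$ is a martingale when its terms are ordered by
mother. By Lemma~\ref{lln}, its bracket is $|\T^*_{n-1}|(J_0L+o(1))$. Its increments have
bounded moments of order $2q>2$. The martingale central limit theorem
\cite[Corollary 3.1]{HH} gives the first claim.

Assume now $H_1^c$. We claim that
$\liminf N_\ell^{-1}\sum_{\A_\ell}(\eta^tx_k)^2>0$ a.s. This is clear if $b=d$. Otherwise,
write $\eta^tx_k$ as $(b-d)\eps_k$ plus a $\cG_{\ell-1}$-measurable term, and expand the
square. By \eqref{vbe}, the sum is at least $(b-d)^2\sigma^2|\A_\ell|+o(N_\ell)$, which
proves the claim. Again by \eqref{vbe},
\[
\eta^t\sum_{\A_\ell}D_kx_k=\sum_{\A_\ell}(\eta^tx_k)^2+o(N_\ell).
\]
The numerator of $\Lambda_\ell(s^*)$ is therefore at least of order $N_\ell^2$. Its
denominator is $O(\ell^2N_\ell^{2-2\gamma})$, by \eqref{max} and because
$\sum_{\A_\ell}D_k^2=O(\ell^2N_\ell)$ a.s. So $\Lambda_\ell(s^*)$ grows exponentially, and
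all but finitely many steps are alarm steps. In such a step, Markov's inequality gives
\begin{equation}\label{alarm}
\bar\Phi(\xi^1_\ell)\le Q_\ell\big(\Lambda_\ell\ge\Lambda_\ell(s^*)\big)
\le1/\Lambda_\ell(s^*).
\end{equation}
Thus $\xi_\ell^1\to+\infty$, and the first coordinate of $Y_n$ tends to $+\infty$.
\end{proof}

Moment conditions alone cannot give a guarantee at finite $n$. The argument is that of
Bahadur and Savage \cite{BS}.

\begin{proposition}\label{imposs}
Fix $n$ and the reproduction laws. Suppose that a test based on $\cD_n$ has level
$\alpha$ under every model satisfying $H_0^c$ and the assumptions of \cite{SGM12}. Then
its power is at most $\alpha$ under every alternative that satisfies these assumptions
and has i.i.d.\ noise pairs.
\end{proposition}

\begin{proof}
Given the alternative, we build a null model with coefficients $(a,b,a,b)$. Let $u_k$
be $-\eta^tx_k$ truncated to $[-C_0,C_0]$, and let $\iota\in(0,1)$. With probability
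$1-\iota$, the noise pair of $k$ is that of the alternative plus $(0,u_k)$. With
probability $\iota$ it is Gaussian. The Gaussian parameters are chosen so that the
mixture is centred, with covariance $\sigma'^2$ times the identity. As $u_k$ is bounded,
this is possible for a large constant $\sigma'$, and the conditional eighth moments are
bounded. The two processes coincide on $\T_n$ with probability tending to $1$ as
$\iota\to0$ and $C_0\to\infty$.
\end{proof}

\subsection{The adaptive test under local alternatives}

Fix once and for all the following sequences of compactly supported functions.
\begin{itemize}
\item $(A_j)_{j\ge0}$ are smooth and antisymmetric on $\R^2$, and $(B_j)_{j\ge0}$ are
smooth on $\R$. Each sequence is uniformly dense among the continuous compactly
supported functions of its kind. Inserting zeros if necessary, we assume that their
$C^2$ norms are at most $j$.
\item $(G_j)_{j\ge1}$ are continuous functions of a record, uniformly dense among the
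continuous compactly supported ones.
\end{itemize}
At generation $\ell$, the \emph{adaptive test} uses \eqref{w} with the functions
$\hat A\in\{A_0,\dots,A_\ell\}$ and $\hat B\in\{B_0,\dots,B_\ell\}$ that minimize
\[
\sum_{k\in\A_\ell}\big(A^2-\partial_1A+\partial_2A\big)(e_k^+,e_k^-)
\qquad\text{and}\qquad \sum_{\text{all residuals }e}\big(B^2-2B'\big)(e).
\]
Ties go to the smallest index. It also uses
\[
\Lambda_\ell(s)=\sum_{j=1}^\ell2^{-j}\,
\frac{\exp\big(\sum_{k\in\M_\ell}s_kG_j(R_k)\big)}
{\int\exp\big(\sum_{k\in\M_\ell}s'_kG_j(R_k)\big)\,Q_\ell(ds')} .
\]
This test is exact under (AS). To study its power, we assume the following for the
rest of the paper.
\begin{description}
\item[(AF)] The noise pairs are i.i.d., independent of $X_1$, with a density $f$ such
that $f(u,v)=f(v,u)$. Its marginal is denoted by $g$.
\end{description}
In this subsection we also assume finite Fisher information, that is
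$\sqrt f\in H^1(\R^2)$. Then $\sqrt g\in H^1(\R)$, since $\sqrt{g(u)}$ is the $L^2$ norm of
$\sqrt{f(u,\cdot)}$. Put
\[
\psi=-\frac{\partial_1f-\partial_2f}{2f},\quad \varphi=-\frac{g'}g,\quad
I_f=\int\psi^2f,\quad I_g=\int\varphi^2g,\qquad J=\bar pI_f+\kappa I_g .
\]

Fix a null model. Let $h\in\R^2$, and let $\nu=(\bar h,\zeta_0,\zeta_1)\in(\R^2)^3$ be a
nuisance parameter. We perturb the equation of each observed daughter of $k$ as follows.
\begin{itemize}
\item Add $\pi^{-n/2}(\bar h+h/2)^tx_k$ if she is even, and
$\pi^{-n/2}(\bar h-h/2)^tx_k$ if she is odd.
\item Add a further $\pi^{-n/2}\zeta_{i(k)}^tx_k$ if she is lone.
\end{itemize}
Call $\Pp_n^{h,\nu}$ the resulting law given $\nE$. For $\zeta_0=\zeta_1=0$ this is the
model \eqref{bar} with $\eta=\pi^{-n/2}h$. For $h=0$ it satisfies (AS). Finally, set
\[
\nu(h)=\big(0,\ (\tfrac12-\lambda_0)h,\ (\tfrac12-\lambda_1)h\big).
\]
Let $\mathrm{pow}_\alpha(y)$ be the power of the level $\alpha$ $\chi^2(2)$ test at
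noncentrality $y$.

\begin{theorem}\label{local}
\emph{(i)} For the adaptive test, under $\Pp_n^{h,\nu}$, $(W,Y_n)$ converges in law to
\[
\big(W,\ \mathcal N+(WJL)^{1/2}h\big),
\]
where $\mathcal N$ is standard normal and independent of $W$. The convergence is locally
uniform in $(h,\nu)$.

\emph{(ii)} Let $\alpha\in(0,1)$. Let $\Psi_n$ be possibly randomized tests based on
$\cD_n$, such that $\E_n^{0,\nu}[\Psi_n|\cC]\le\alpha+o_P(1)$ for each $\nu$. Then, for
all $h\neq0$, $\nu$ and $\omega>0$,
\begin{align}
\limsup_n\E_n^{h,\nu}\Psi_n&\le
\E\,\Phi\big((WJh^tLh)^{1/2}-\Phi^{-1}(1-\alpha)\big),\label{b1}\\
\limsup_n\inf_{h^tLh=\omega}\E_n^{h,\nu(h)}\Psi_n&\le
\E\,\mathrm{pow}_\alpha(WJ\omega).\label{b2}
\end{align}
The one-sided test based on $h^tL^{1/2}Y_n$ attains \eqref{b1}, and the test based on
$|Y_n|^2$ attains \eqref{b2}.

\emph{(iii)} If the genealogy is balanced, then $\nu(h)=0$. In that case \eqref{b1} with
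$\nu=0$ and \eqref{b2} only require the level condition at $\nu=0$. They therefore apply
to all tests in the model \eqref{bar}, even with $f$ and the null value of $(a,b)$ known.
\end{theorem}

\begin{proof}
The first three steps take place under the fixed null model.

\emph{Step 1: estimation of the scores.} Let $w^0_k$ be given by \eqref{w} with $\psi$,
$\varphi$ and the true noise. We show that
\begin{equation}\label{ww}
\sum_{k\in\M_\ell}|w_k-w_k^0|^2=o_P(N_\ell).
\end{equation}
By \eqref{res} and the bound $\ell$ on the $C^2$ norms, we may replace the residuals by
the noise. This changes the criteria by $o(N_\ell)$ and each weight by $o(1)|x_k|$,
uniformly.

The function $A_j^2-\partial_1A_j+\partial_2A_j$ is symmetric, so the order within pairs
is irrelevant. Its mean under $f$ is $\|A_j-\psi\|^2-I_f$ by integration by parts, where
$\|\cdot\|$ is the norm of $L^2(f)$. Apply Chebyshev's inequality and a union bound over
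$j\le\ell$. The first criterion, divided by $|\A_\ell|$, is then uniformly within $o_P(1)$
of this mean. As $\psi$ lies in the closure of $(A_j)$, we get $\|\hat A-\psi\|\to0$ in
probability.

Fix $j_0$. Given $\cG_\ell$, the quantity
\[
N_\ell^{-1}\sum_{\A_\ell}|x_k|^2(A_j-A_{j_0})^2(\eps_{2k},\eps_{2k+1})
\]
has mean $O(1)\|A_j-A_{j_0}\|^2$. By \eqref{max}, its variance is
$O(\ell^4N_\ell^{-2\gamma})$. It is thus within $o_P(1)$ of its mean, uniformly in
$j\le\ell$, and in particular for $A_j=\hat A$. The same quantity with $\psi$ in place of
$A_j$ has conditional mean $O(1)\|\psi-A_{j_0}\|^2$. This can be made arbitrarily small by
the choice of $j_0$, which proves the part of \eqref{ww} over $\A_\ell$. The part over
$\B_\ell$ is identical, since $B_j^2-2B_j'$ has mean $\int(B_j-\varphi)^2g-I_g$.

\emph{Step 2: expansion of $Y_n$.} The coefficients $|x_k|^2/N_\ell$ have a bounded sum
and a vanishing maximum. We may therefore apply, given $\cG_\ell$, the weak law of large
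numbers for weighted sums of i.i.d.\ integrable variables. With Lemma~\ref{lln} and
$\int\varphi g=0$, it shows that the weights $w^0_k$ satisfy
\[
V_\ell/N_\ell\to JL,\qquad \max_k|w^0_k|^2/N_\ell\to0\qquad\text{in probability.}
\]
By \eqref{ww}, so do the weights $w_k$. Hence $m_\ell\to\infty$ in probability, by
Lemma~\ref{close} and a subsequence argument.

Let $S_\ell=S_\ell(\psi,\varphi)$, which is $T_\ell(s^*)$ computed with $w^0$. The
differences $w_k-w_k^0$ are $\cH_\ell$-measurable. Lemma~\ref{unif} and \eqref{V} thus give
\[
\E\big[|T_\ell(s^*)-S_\ell|^2\,\big|\,\cH_\ell\big]\le2\sum_k|w_k-w^0_k|^2=o_P(N_\ell).
\]
An alarm at generation $\ell$ has probability at most $\ell^{-2}$. So Lemma~\ref{close}
yields $\xi_\ell-(N_\ell JL)^{-1/2}S_\ell\to0$ in probability. Both terms are bounded in
$L^2$, the first by Theorem~\ref{exact}. Lemma~\ref{sum} gives
\begin{equation}\label{YS}
Y_n=(WJL)^{-1/2}\Sigma_n+o_P(1),\qquad \Sigma_n=\pi^{-n/2}\sum_{\ell<n}S_\ell .
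\end{equation}

\emph{Step 3: likelihood ratios.} Given $\cO$, the families are drawn successively from
translates of $f$ or $g$, and both translation models are differentiable in quadratic
mean. The perturbations $u_k$ are predictable, with $\max|u_k|\to0$ and
$\sum|u_k|^2=O(1)$ a.s. We use the martingale form of Le Cam's expansion
\cite[Lemma 1]{Swe}. It states that the log-likelihood ratio then equals the sum of the
scores in the directions $u_k$, minus half the bracket of that sum, plus $o_P(1)$.

With $\psi_+=-(\partial_1f+\partial_2f)/f$, the sum of the scores is
$h^t\Sigma_n+\Gamma_n(h,\nu)$, where
\[
\Gamma_n(h,\nu)=\pi^{-n/2}\sum_{\ell<n}\Big[
\sum_{\A_\ell}\bar h^tx_k\,\psi_+(\eps_{2k},\eps_{2k+1})
+\sum_{\B_\ell}\big(\tfrac12\bar s_kh+\bar h+\zeta_{i(k)}\big)^tx_k\,\varphi(\eps_k')\Big].
\]
By Lemma~\ref{lln}, the brackets of $\Sigma_n$ and $\Gamma_n$ converge to $WJL$ and to
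$W\gamma(h,\nu)$, for some constant $\gamma(h,\nu)\ge0$. Their cross bracket tends to $0$,
by $\int\psi\psi_+f=0$ and \eqref{orth}. Lindeberg's condition follows from \eqref{max}.
Given $\cO$, the pair $(\Sigma_n,\Gamma_n)$ therefore converges to independent centred
Gaussian variables with these variances, and
\begin{equation}\label{lan}
\log\frac{d\Pp_n^{h,\nu}}{d\Pp_{\nE}}
=h^t\Sigma_n-\tfrac12WJh^tLh+\Gamma_n(h,\nu)-\tfrac12W\gamma(h,\nu)+o_P(1).
\end{equation}
The expansion also holds along convergent sequences of $(h,\nu)$. The limiting likelihood
ratio is positive with mean $1$, so the laws are mutually contiguous. Le Cam's third lemma
\cite[Theorem 6.6]{vdV} and \eqref{YS} give (i). Both attainment claims follow from (i).

\emph{Step 4: upper bounds.} Let $\Pp^0$ be a null law and $\Pp'$ another law. Let $\cL$ be
the density of the absolutely continuous part of $\Pp'$ with respect to $\Pp^0$. For any
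bounded $\cC$-measurable $k\ge0$ and any test $\Psi$,
\begin{equation}\label{np}
\E'\Psi\le\E^0\big[k\,\E^0[\Psi|\cC]\big]+1-\E^0[\cL\wedge k].
\end{equation}
Suppose that $(W,\cL_n)$ converges in law to $(W,\cL)$, where $\cL$ has conditional mean
$1$ and a continuous conditional law given $W$. Take for $k$ its upper conditional
$\alpha$-quantile. This is at most $1/\alpha$, and in both cases below it is a continuous
function of $W$. The upper limit of the right side of \eqref{np} is then at most
$\E[\cL;\cL>k]$, the power of the Neyman--Pearson test in the limit.

Since $\bar s^{\,i}\to2\lambda_i-1$ when $r_i>0$, we have
$\Gamma_n(h,\nu)=\Gamma_n(0,\nu-\nu(h))+o_P(1)$, and the two limiting brackets agree. By
\eqref{lan}, the log-likelihood ratio of $\Pp_n^{h,\nu}$ to $\Pp_n^{0,\nu-\nu(h)}$ is
\[
h^t\Sigma_n-\tfrac12WJh^tLh+o_P(1).
\]
Under the latter law, $\Sigma_n$ is asymptotically $N(0,WJL)$ given $W$, by Step~3. This
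proves \eqref{b1}.

For \eqref{b2}, take $\Pp^0=\Pp_{\nE}$. Let $\Pp'$ be the average of $\Pp_n^{h,\nu(h)}$, with
$L^{1/2}h$ uniform on the circle of radius $\sqrt\omega$. Only a lower bound on
$\E^0[\cL_n\wedge k]$ is needed. So we may truncate the densities before averaging, pass
to the limit by dominated convergence, and then remove the truncation. The limiting ratio
is the average of $\exp(h^t\Sigma-WJ\omega/2)$, where $\Sigma\sim N(0,WJL)$ given $W$. It is
an increasing function of $|L^{-1/2}\Sigma|$, so the Neyman--Pearson test is the $\chi^2$
test. This proves \eqref{b2}.

In the situation of (iii), the only null law used in this step is $\Pp_{\nE}$.
\end{proof}

\subsection{The adaptive test under fixed alternatives}

Finite Fisher information is no longer assumed. Let $(y^0,y^1)$ be the right eigenvector
for $\pi$ with $\sum z^iy^i=1$. Consider the following Markov chain on
$\{0,1\}\times\R$, with kernel $\mathcal K$. The type moves from $i$ to $j$ with probability
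$p_{ij}y^j/(\pi y^i)$. The value then moves by the equation of type $j$ in \eqref{bar}.

Two copies of the chain can be coupled so that their types agree after a geometric time.
From then on their values contract at rate $\beta$. The chain therefore has a unique
invariant law, which we write $\Pi(\{i\}\times dx)=z^iy^i\mu_i(dx)$. The probability laws
$\mu_i$ have densities and finite means. For bounded Lipschitz $F$, the coupling gives
\begin{equation}\label{erg}
|\mathcal K^rF(i,x)-\Pi(F)|\le\iota_r(1+|x|),\qquad\text{with }\iota_r\to0 .
\end{equation}

\begin{lemma}\label{lln2}
Almost surely, $N_\ell^{-1}\sum_{k\in\G_\ell^*}F(i(k),X_k)\to\sum_iz^i\int F(i,x)\mu_i(dx)$
for all bounded continuous $F$.
\end{lemma}

\begin{proof}
Put $\Pi_\ell(F)=\pi^{-\ell}\sum_{k\in\G^*_\ell}y^{i(k)}F(i(k),X_k)$, and suppose
$|F|\le C(1+|x|)$. Under $\Pp$, given $\cD_\ell$, the variable $\Pi_{\ell+1}(F)$ is a sum of
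independent terms and has mean $\Pi_\ell(\mathcal KF)$. The difference has second moment
$O(\pi^{-\ell})$. Hence $\Pi_{\ell+1}(F)-\Pi_\ell(\mathcal KF)\to0$ a.s.

Since $\mathcal K|x|\le\beta|x|+C$, it follows that $\Pi_\ell(|x|)$ is a.s.\ bounded. For
bounded Lipschitz $F$, iterate $r$ times, use \eqref{erg} and let $r\to\infty$. This gives
$\Pi_\ell(F)-\Pi_\ell(1)\Pi(F)\to0$ a.s. Moreover $\pi^\ell\Pi_\ell(1)/N_\ell\to1$ on $\nE$.
Apply this to $F/y^i$, with $F$ in a countable convergence-determining class.
\end{proof}

For densities $u,v$ and $w=\lambda u+(1-\lambda)v$, the Jensen--Shannon divergence is
\[
\mathrm{JS}_\lambda(u,v)=\int\lambda u\log\frac uw+(1-\lambda)v\log\frac vw .
\]
Put $\theta_x=a-c+(b-d)x$ and
\[
K=\sum_{i=0}^1z^i\int\Big[p^{(i)}(1,1)\,
\mathrm{JS}_{1/2}\big(f(\cdot-(\theta_x,0)),f(\cdot-(0,\theta_x))\big)
+r_i\,\mathrm{JS}_{\lambda_i}\big(g(\cdot-\theta_x),g\big)\Big]\mu_i(dx).
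\]
Under $H_1^c$ we have $K>0$. Indeed $\theta_x\ne0$ almost everywhere, $\bar p>0$, and
distinct translates of a density differ.

\begin{theorem}\label{fixed}
Under $H_1^c$, the adaptive test satisfies
\[
\lim_{n\to\infty}\frac{|Y_n|^2}{|\T^*_{n-1}|}=2K\quad\text{a.s.}
\]
Its $p$-value $e^{-|Y_n|^2/2}$ thus equals $\exp\big(-(K+o(1))|\T^*_{n-1}|\big)$. Conversely,
let $P_n$ be any $p$-values, based on $\cD_n$ and independent randomization, such that
$\Pp_{\nE}(P_n\le u)\le u$ for all $u$ whenever \emph{(AS)} holds. Then
\[
\limsup_{n\to\infty}\frac{-\log P_n}{|\T^*_{n-1}|}\le K\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Draw a mother's type and value from $z^i\mu_i(dx)$, and then her pattern and daughters
from the model. Let $\E^\infty$ denote expectation restricted to the event that she has an
observed daughter. Let $\varpi(s|R)$ be the conditional law of her label given her record.
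Let $\varpi_0(1|R)$ be $1/2$ for two daughters, and $\lambda_i$ for a lone daughter of a
mother of type $i$. By Bayes' formula, $K=\E^\infty\log(\varpi/\varpi_0)$.

Let $F(R,s)$ have, given the mother's type and value, a bounded second moment and a
continuous mean. Condition on $\cD_\ell$ as in the proof of Lemma~\ref{lln2}, and then apply
that lemma. This gives
\begin{equation}\label{lln3}
N_\ell^{-1}\sum_{k\in\M_\ell}F(R_k,s_k^*)\to\E^\infty F\quad\text{a.s.}
\end{equation}
For a bounded continuous $G$, this applies to
\[
F_G(R,s)=sG(R)-\log\sum_{s'=\pm1}\varpi_0(s'|R)e^{s'G(R)} .
\]
It also applies to $\log(\varpi/\varpi_0)$. The second moment is bounded because $u\log^2u$
is bounded on $[0,1]$. The mean is the bracket in the definition of $K$. It is continuous
in $x$, because translation is continuous in $L^1$ and the integrand of $\mathrm{JS}_\lambda$
is a continuous function of $(u,v)$ lying in $[0,u+v]$.

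\emph{Lower bound.} The law $Q_\ell$ is the product law $Q^0=\bigotimes_k\varpi_0(\cdot|R_k)$
conditioned on $\Omega_\ell$. The proportion of even lone daughters on $\B^i_\ell$ tends to
$\lambda_i$ when $r_i>0$. So Stirling's formula gives $\log Q^0(\Omega_\ell)=o(N_\ell)$ a.s. For
$\ell\ge j$,
\[
\log\Lambda_\ell(s^*)\ge-j\log2+\log Q^0(\Omega_\ell)+\sum_{k\in\M_\ell}F_{G_j}(R_k,s^*_k).
\]
By \eqref{lln3}, $\liminf N_\ell^{-1}\log\Lambda_\ell(s^*)\ge\sup_j\E^\infty F_{G_j}$.

The functional $G\mapsto\E^\infty F_G$ is $2$-Lipschitz in $L^1$, where the $G_j$ are dense. For
fixed $R$, the conditional mean of $F_G$ is concave in $G(R)$ and vanishes at $0$. Its supremum
is $\sum_s\varpi\log(\varpi/\varpi_0)$, reached at some $G^*(R)\in[-\infty,\infty]$. Truncating
$G^*$ and using monotone convergence, we get $\sup_j\E^\infty F_{G_j}\ge K$.

As $K>0$, all but finitely many steps are alarm steps. By \eqref{alarm},
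$\xi^1_\ell\ge(1-o(1))(2KN_\ell)^{1/2}$. Summing over $\ell$ gives
$\liminf|Y_n|^2/|\T^*_{n-1}|\ge2K$.

\emph{Upper bound.} Define a law $\Pp^*$ for the observed process as follows. Each mother
draws her number of daughters and her record as under $\Pp$, and then draws her label from
$\varpi_0$. Under $\Pp^*$ the genealogy is the same GW process, and (AS) holds. On $\cD_n$, the
density of $\Pp$ with respect to $\Pp^*$ is
\[
\cL_n=\prod_{\ell<n}\prod_{k\in\M_\ell}\frac{\varpi(s_k^*|R_k)}{\varpi_0(s^*_k|R_k)} .
\]
The probability of $\nE$ given $\cD_n$ is the same under both laws, so $\cL_n$ is also the
density after conditioning on $\nE$. Hence, for $\iota\in(0,1)$,
\[
\E_{\nE}\big[\cL_n^{-1}P_n^{-(1-\iota)}\big]\le\E^*_{\nE}\big[P_n^{-(1-\iota)}\big]\le1/\iota .
\]
By Markov's inequality and the Borel--Cantelli lemma, a.s.\ for large $n$,
\[
-(1-\iota)\log P_n\le\log\cL_n+2\log n .
\]
By \eqref{lln3}, $\log\cL_n/|\T^*_{n-1}|\to K$. Letting $\iota\to0$ proves the converse. By
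Theorem~\ref{exact} it applies to $P_n=e^{-|Y_n|^2/2}$, which completes the proof.
\end{proof}

\section{Application: comparison with Wald's test}\label{s:app}

Let $\bar p_j=\sum_iz^ip_{ij}$, and define $J_{\rm W}$ by
\[
\frac1{J_{\rm W}}=\frac{\sigma^2}{\bar p_0}+\frac{\sigma^2}{\bar p_1}
-\frac{2\rho\bar p}{\bar p_0\bar p_1}.
\]

\begin{proposition}
In the setting of Theorem~\ref{local}, under $\Pp_n^{h,0}$, the adaptive, linear and Wald
statistics have noncentral $\chi^2(2)$ limits given $W$. The noncentralities are $Wh^tLh$ times
$J$, $J_0$ and $J_{\rm W}$ respectively. One always has
\[
J\ge J_0\qquad\text{and}\qquad J\ge\min_i4\lambda_i(1-\lambda_i)\,J_{\rm W}.
\]
If the genealogy is balanced, then $J_0\ge J_{\rm W}$, with strict inequality unless
$\kappa\rho=0$.
\end{proposition}

\begin{proof}
Integration by parts gives $\int u\psi f=-\int v\psi f=1/2$ and $\int u\varphi g=1$. The
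Cauchy--Schwarz inequality yields $I_f\ge1/\tau^2$ and $I_g\ge1/\sigma^2$, so $J\ge J_0$. The
same identities, \eqref{expY} and Le Cam's third lemma give the limit of the linear statistic.

Under the null model, Lemma~\ref{lln} shows that the least squares estimator of $\eta$ is
\[
|\T_{n-1}^*|^{-1}L^{-1}\sum_{k\in\T_{n-1}^*}x_k
\Big(\frac{\delta_{2k}\eps_{2k}}{\bar p_0}-\frac{\delta_{2k+1}\eps_{2k+1}}{\bar p_1}\Big)
+o_P(\pi^{-n/2}).
\]
Averaged over the limiting frequencies of the patterns, the term in parentheses has variance
$1/J_{\rm W}$. It has covariance $1$ with the score for $h$, which is $\psi$ for a pair and
$s^*\varphi/2$ for a lone daughter. The third lemma gives the limit of Wald's statistic. The
Cauchy--Schwarz inequality gives $J_{\rm W}\le\bar pI_f+\frac14\sum_iz^ir_iI_g$, whence the second
inequality.

In the balanced case $\bar p_0=\bar p_1=\bar p+2\kappa$, so
\[
J_{\rm W}=\frac{(\bar p+2\kappa)^2}{\bar p\tau^2+4\kappa\sigma^2}
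\le\frac{\bar p}{\tau^2}+\frac\kappa{\sigma^2}=J_0
\]
by the Cauchy--Schwarz inequality. Equality holds only if $\kappa=0$ or $\tau^2=2\sigma^2$, that
is, only if $\kappa\rho=0$.
\end{proof}

In the simulations of \cite[Table 2]{SGM12}, at generation $7$, Wald's test rejects a true null
in $6.6\%$ and $0.6\%$ of the runs at nominal levels $5\%$ and $0.1\%$. With exchangeable noise,
our tests have exactly their nominal level at every generation.

For a complete tree with independent sisters, $J/J_{\rm W}=\sigma^2I_g$, which can be arbitrarily
large. It equals $2$ for Laplace noise, so the adaptive test then saves a full generation
asymptotically. For the \emph{E.~coli} lineages, the estimates in \cite[Table 3]{SGM14} give
$\lambda_0\approx0.433$ and $\lambda_1\approx0.556$. At these values $J\ge0.98\,J_{\rm W}$ for
every noise density covered by Theorem~\ref{local}. These power comparisons are asymptotic, and we
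have not studied power at small $n$.

\end{document}
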